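# The Worst Case of Recursive Balanced Unfolding for Rank-One Tensor Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The rank-one updating algorithm of Yang, Feng and Suykens approximates the spectral norm of a real tensor by recursively splitting its modes in half. We determine the exact worst-case ratio of this subroutine with exact singular vectors, for every binary tree of splits. For the balanced tree with fixed order $N=2^d\ge4$ and mode size $n$, the ratio is asymptotic to $n^{-N(d-1)/4}$. For $N\ge16$ this is below the guarantee of picking the largest entry. We then replace the singular vector in each call of order at least four by a fixed number $q$ of matrix–vector products from a Gaussian start. At any fixed confidence level the ratio is $\Theta(n^{-\gamma})$, with $\gamma$ in closed form. One product gives $\gamma=(N-2)/2$, and for $N\ge8$ every further product makes the worst-case exponent strictly worse.**

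***Index Terms*—Approximation ratio, balanced unfolding, power iteration, rank-one tensor, tensor spectral norm.**

## I. Introduction

Conditional gradient methods for tensor completion need, at every iteration, a rank-one tensor that correlates well with the gradient. The best correlation is the tensor spectral norm, which is NP-hard to compute [2]. For order $N$ and mode size $n$, He, Li and Zhang [3] attain the ratio $n^{-(N-2)/2}$ in polynomial time. Logarithmic factors are gained in [4], and by random sampling in [5].

Yang, Feng and Suykens [1] proposed a cheap alternative. It takes the leading singular vector of a balanced unfolding, rounds it recursively, contracts the tensor with the result, and recurses on the remaining modes. They prove the ratio $1/n$ for $N=4$, state no ratio for higher orders, and report that a few power iterations suffice in practice. A later variant [6] removes two modes at a time and, with exact singular vectors, has ratio at least $n^{-(3N/4-2)}$ for even $N\ge4$. SeROAP [7] removes one mode at a time. The closest tightness results we know are those of Fahrbach and Ghadiri [8], which concern the Frobenius error of higher-order SVD methods. Recursive unfolding has also been analyzed for a rank-one signal in random noise [9].

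This letter determines how far the guarantees of [1] can be improved.

- With exact singular vectors, we compute the worst-case ratio for every tree of splits (Theorem 1). The fourth-order bound of [1] is exactly sharp. For the balanced tree, the exponent grows like $N\log N$ rather than $N$.
- For $N=2^d$ and large $n$, one nonnegative tensor attains this exponent for all choices of balanced unfoldings, even after local updates of up to three factors (Theorem 2).
- For mode sizes at least three, the ratio gives the sharp factor by which the nuclear norm radius must be enlarged to guarantee that the algorithm of [1] fits the data (Theorem 3).
- For the balanced tree, we find the sharp exponent for every fixed number of power iterations from a Gaussian start (Theorem 4). Using a single product removes the $\log N$ from the exponent.

These results concern this family of subroutines. They do not improve the ratios of [4], [5].

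Section II fixes the notation. Section III treats exact singular vectors, and Section IV treats power iterations. Section V concludes.

## II. Preliminaries on Tensors

All tensors are real, and all mode sizes $n_1,\ldots,n_N$ are at least two. We identify a tensor with the vector of its entries when convenient. The Euclidean norm is written $\|\cdot\|$ for vectors and $\|\cdot\|_F$ for matrices and tensors, and "unit" refers to this norm. The spectral norm $\|\mathcal A\|_2$ is the maximum of $\langle\mathcal A,\mathcal X\rangle$ over unit rank-one tensors $\mathcal X$. Its dual is the nuclear norm $\|\cdot\|_*$.

**Trees and unfoldings.** Let $T$ be a binary tree whose leaves are the modes, and let $D(T)$ be the product of their sizes. If $T=(L,R)$ has left and right subtrees $L$ and $R$, then $A\in\mathbb R^{D(L)\times D(R)}$ denotes the corresponding unfolding of $\mathcal A$. Clearly $\|A\|_2\ge\|\mathcal A\|_2$.

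> **Subroutine 1** $\ \mathrm{TS}_T(\mathcal A)$, for $\mathcal A\ne0$
>
> 1) If $T$ is a leaf, return $\mathcal A/\|\mathcal A\|_F$.
> 2) Compute a unit leading left singular vector $\mathbf u$ of $A$.
> 3) Compute $\mathbf x=\mathrm{TS}_L(\mathbf u)$.
> 4) Compute $\mathbf y=\mathrm{TS}_R(A^\top\mathbf x)$ and return $\mathbf x\otimes\mathbf y$.

For the balanced tree this is ApproxSpectral of [1]. Padding with modes of size one, as done there for general orders, amounts to pruning the tree.

The output is a unit rank-one tensor, and its *value* is $v=\langle\mathcal A,\mathbf x\otimes\mathbf y\rangle$. By induction the subroutine is well defined and $v>0$. Indeed, $\mathbf u$ lies in the range of $A$ and $\langle\mathbf u,\mathbf x\rangle>0$, so $A^\top\mathbf x\neq0$.

A *run* is an execution with any valid choices in Step 2). An input is *regular* if all runs give the same output. Multiplying an input by $t\ne0$ multiplies its possible outputs by the sign of $t$, and a unit rank-one input is returned unchanged. The *worst-case ratio* $\rho(T)$ is the infimum of $v/\|\mathcal A\|_2$ over all inputs and runs.

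**Gaussian estimates.** We use two standard facts.

(G1) A nonzero centered Gaussian vector $\mathbf w$ satisfies $\Pr(\|\mathbf w\|^2\le\varepsilon\,\mathbb E\|\mathbf w\|^2)\le\sqrt{e\varepsilon}$. To see this, normalize $\mathbb E\|\mathbf w\|^2=1$ and use $\mathbb E e^{-t\|\mathbf w\|^2}\le(1+2t)^{-1/2}$ with $t=1/(2\varepsilon)$.

(G2) If the entries of a centered Gaussian $D\times D$ matrix $G$ have joint covariance at most $\sigma^2I$, then $\mathbb E\|G\|_2\le2\sigma\sqrt D$. For covariance $\sigma^2I$ this is [10, Thm. 7.3.1]. The general case follows by adding an independent Gaussian matrix and applying Jensen's inequality.

## III. The Subroutine with Exact Singular Vectors

### A. The Exact Ratio

Put $\phi(T)=1$ for a leaf. For $T=(L,R)$ put $\phi(T)=\kappa\,\phi(L)\phi(R)$, where

$$\kappa=\begin{cases}\min\{D(L),D(R)\},&L\text{ is a leaf},\\ \min\{D(L)-1,D(R)\},&\text{otherwise.}\end{cases}$$

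Note that $\kappa\ge2$. We first compare the value with the Frobenius norm. The guarantee below refines the argument of [1, Prop. 1]. The main point is that the losses at all nodes can occur together.

*Proposition 1:* Every run satisfies $v^2\ge\|\mathcal A\|_F^2/\phi(T)$. There are regular unit inputs for which $v^2$ is arbitrarily close to $1/\phi(T)$.

*Proof:* Both claims are trivial for a leaf, and we proceed by induction. Let $\|\mathcal A\|_F=1$ and $D=D(L)$, and let $\lambda_1\ge\cdots\ge\lambda_D$ be the eigenvalues of $AA^\top$. Since $\langle\mathbf u,\mathbf x\rangle^2\ge1/\phi(L)$,

$$\|A^\top\mathbf x\|^2\ge\lambda_D+(\lambda_1-\lambda_D)\langle\mathbf u,\mathbf x\rangle^2\ge\frac{\lambda_1+(\phi(L)-1)\lambda_D}{\phi(L)}.\tag{1}$$

The numerator is at least $\lambda_1\ge1/\min\{D,D(R)\}$. If $L$ is not a leaf, then $\phi(L)\ge2$, so the numerator is also at least $\lambda_1+\lambda_D\ge1/(D-1)$. In both cases it is at least $1/\kappa$. The first claim follows from $v^2\ge\|A^\top\mathbf x\|^2/\phi(R)$.

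For the second claim, take nearly extremal regular unit inputs $\mathbf u,\mathbf w$ for $L,R$, with outputs $\mathbf x,\mathbf y$. Then

$$\nu:=\langle\mathbf u,\mathbf x\rangle\langle\mathbf w,\mathbf y\rangle\tag{2}$$

is as close as desired to $(\phi(L)\phi(R))^{-1/2}$. Choose orthonormal $\mathbf u_2,\ldots,\mathbf u_\kappa$ orthogonal to both $\mathbf u$ and $\mathbf x$, and orthonormal $\mathbf w_2,\ldots,\mathbf w_\kappa$ orthogonal to $\mathbf w$. The definition of $\kappa$ allows this, because $\mathbf x=\mathbf u$ when $L$ is a leaf. For $0<t<1$ set

$$A=\mathbf u\mathbf w^\top+t\sum_{i=2}^\kappa\mathbf u_i\mathbf w_i^\top .$$

Step 2) gives $\pm\mathbf u$, and $A^\top\mathbf x=\langle\mathbf u,\mathbf x\rangle\mathbf w$. Hence every run returns $\mathbf x\otimes\mathbf y$, with value $\nu$. Since $\|A\|_F^2\to\kappa$ as $t\to1$, normalizing completes the proof. ■

*Theorem 1:* For every tree $T=(L,R)$,

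$$\rho(T)=\big(\phi(L)\phi(R)\big)^{-1/2},$$

and the infimum is approached by regular inputs. In particular, for the balanced tree with $N=2^d\ge4$ modes of size $n$,

$$\rho=n^{-N/4}\prod_{j=1}^{d-2}\big(n^{2^j}-1\big)^{-N/2^{j+2}}.\tag{3}$$

For fixed $N$, this is asymptotic to $n^{-N(d-1)/4}$ as $n\to\infty$.

*Proof:* By (1), $\|A^\top\mathbf x\|^2\ge\lambda_1/\phi(L)\ge\|\mathcal A\|_2^2/\phi(L)$. Proposition 1 for $R$ gives the lower bound.

For the upper bound take $\mathbf u,\mathbf w,\mathbf x,\mathbf y$ as in (2). There is a unit rank-one tensor $\mathbf x'$ orthogonal to $\mathbf u$ and $\mathbf x$. This is clear if $L$ is a leaf. Otherwise, take the first factor of $\mathbf x'$ orthogonal to that of $\mathbf x$, fix the intermediate factors arbitrarily, and choose the last factor to satisfy the single linear equation $\langle\mathbf x',\mathbf u\rangle=0$. Similarly, there is a unit rank-one $\mathbf y'$ orthogonal to $\mathbf w$.

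For $0<t<1$, the input $A=\mathbf u\mathbf w^\top+t\,\mathbf x'\mathbf y'^\top$ is regular and has value $\nu$, while $\|\mathcal A\|_2\ge t$. This proves the upper bound.

For balanced trees with $h$ leaves we have $\phi_2=n$ and $\phi_{2h}=(n^h-1)\phi_h^2$ for $h\ge2$. Then $\rho=1/\phi_{N/2}$ gives (3). ■

*Remark 1:* Theorem 1 has the following special cases.

- For $N=4$, the ratio is $(\min\{n_1,n_2\}\min\{n_3,n_4\})^{-1/2}$, which is the bound in [1, Prop. 1].
- For the balanced tree, $1/\rho=n^2(n^2-1)$ at $N=8$ and $1/\rho=n^4(n^2-1)^2(n^4-1)$ at $N=16$. An entry of largest modulus always achieves the ratio $n^{-N/2}$, which exceeds (3) for all $N\ge16$ and $n\ge2$.
- For the tree of [6] with $N=2k\ge4$, the ratio is $n^{-k/2}(n^2-1)^{-(k-2)/2}$. The bound of [6] is therefore asymptotically sharp.
- For equal mode sizes, $\rho(T)\le n^{-(N-2)/2}$. Equality holds exactly when every internal node other than the root has a leaf child, as in SeROAP.

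### B. Other Unfoldings and Local Updates

One might hope to escape these examples by choosing a better balanced unfolding, or by re-optimizing a pair of factors afterwards as in [1], [6]. Neither changes the exponent.

*Theorem 2:* Let $N=2^d\ge4$. For all sufficiently large $n$ there is a nonzero nonnegative tensor $\mathcal Z$, of order $N$ and mode size $n$, with the following property. Let each call of Subroutine 1 split its modes into two equal halves in any way. Then every run has

$$v\le C_N\,n^{-N(d-1)/4}\|\mathcal Z\|_2,$$

where $C_N$ depends only on $N$. Moreover, replacing at most three factors of the output by other unit vectors cannot increase $v$.

*Proof:* Let $p\ge N$ be a prime. For $2h\le N$, let $\mathcal F_{2h}$ be the normalized indicator of a Reed–Solomon code. Its entry at $(i_1,\ldots,i_{2h})\in\mathbb F_p^{2h}$ is $p^{-h/2}$ if some polynomial of degree less than $h$ takes the values $i_1,\ldots,i_{2h}$ at $1,\ldots,2h$, and is zero otherwise. By interpolation, every balanced unfolding of $\mathcal F_{2h}$ is $p^{-h/2}$ times a permutation matrix, and $\|\mathcal F_{2h}\|_F=1$.

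Define $\mathcal Z_2=\mathcal F_2$ and

$$\mathcal Z_{2h}=\mathcal F_{2h}\oplus\bigoplus_{\{S,S^c\}}2p^{-h/2}\,\bar{\mathcal Z}_h^{S}\otimes\bar{\mathcal Z}_h^{S^c}.$$

The sum runs over unordered bisections of the $2h$ modes, and $\bar{\mathcal Z}_h^S$ is a copy of $\mathcal Z_h/\|\mathcal Z_h\|_F$ on the modes in $S$. Different summands use disjoint coordinates in every mode. Note that $\|\mathcal Z_h\|_F\ge1$, and that every unfolding of $\mathcal Z_h$ along a nontrivial split has rank at least two.

The unfolding of $\mathcal Z_{2h}$ along $(S,S^c)$ is block diagonal, with three kinds of blocks.

- The block of $\{S,S^c\}$ has rank one and norm $2p^{-h/2}$.
- The block of any other bisection has the same Frobenius norm. It is a Kronecker product of nontrivial unfoldings, so its rank exceeds one and its spectral norm is strictly smaller.
- The block of $\mathcal F_{2h}$ has spectral norm $p^{-h/2}$.

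Thus Step 2) selects the first block, and both recursive calls receive multiples of $\mathcal Z_h$ padded with zeros. Padding with zeros does not affect a run. If $v_h$ is the largest value of a run on $\mathcal Z_h$, we get $v_2=p^{-1/2}$ and $v_{2h}\le2p^{-h/2}v_h^2$. Hence

$$v_N\le2^{N/2-1}p^{-Nd/4}.$$

On the other hand, an entry of $\mathcal F_N$ shows that $\|\mathcal Z_N\|_2\ge p^{-N/4}$. The mode size of $\mathcal Z_N$ is $\ell p$, where $\ell$ depends only on $N$. Choose $p\in[n/(2\ell),n/\ell]$ by Bertrand's postulate and pad with zeros. This proves the bound.

For the last claim we show by induction that such a replacement cannot increase the absolute value of the inner product. At order two the output is globally optimal. At order $2h\ge4$ some factor is unchanged, so only the selected summand contributes. Its contribution is a constant times a product of two inner products of order $h$, and the induction hypothesis applies to each. ■

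### C. Consequence for Rank-One Updating

Algorithm 1 of [1] minimizes $f(\mathcal X)=\frac12\|\mathcal X_\Omega-\mathcal B_\Omega\|_F^2$ subject to $\|\mathcal X\|_*\le\beta$, where $\Omega$ is the set of observed entries. With the residual $\mathcal R=(\mathcal B-\mathcal X)_\Omega$, it sets

$$\mathcal D=\beta\,\mathrm{TS}_T(\mathcal R)-\mathcal X,\qquad\alpha=\min\{1,|\langle\mathcal R,\mathcal D\rangle|/\|\mathcal D_\Omega\|_F^2\},$$

and moves to $\mathcal X+\alpha\mathcal D$. The analysis in [1, Thm. 1] assumes that $\mathcal D$ is a descent direction. Let $\beta_0=\min\{\|\mathcal X\|_*:\mathcal X_\Omega=\mathcal B_\Omega\}$. We start from $\mathcal X^{(0)}=0$ and stop if $\mathcal R=0$.

*Theorem 3:* (i) If $\beta\ge\beta_0/\rho(T)$, then every direction is a descent direction and $f(\mathcal X^{(k)})\le2\beta^2/k$.

(ii) Suppose $N\ge3$ and all $n_j\ge3$. For every $\varepsilon>0$ there are a fully observed $\mathcal B$ and a radius $\beta>\max\{1,(1-\varepsilon)/\rho(T)\}\,\beta_0$ such that $\mathcal X^{(k)}=\mathcal X^{(2)}\ne\mathcal B$ for all $k\ge2$.

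*Proof:* Part (i) is the usual argument for approximate oracles; cf. [11], [12]. Put $r=\|\mathcal R\|_F^2$. Pairing $\mathcal R$ with a completion of nuclear norm $\beta_0$ gives $\langle\mathcal R,\mathcal X\rangle\le\beta_0\|\mathcal R\|_2-r$. Therefore $\langle\mathcal R,\mathcal D\rangle\ge r$. Also $\|\mathcal D_\Omega\|_F\le2\beta$, and $r\le\beta^2$ initially. Each step thus decreases $r$ by at least $\alpha\langle\mathcal R,\mathcal D\rangle\ge r^2/(4\beta^2)$, so $1/r$ increases by at least $1/(4\beta^2)$.

For (ii), take $\mathbf u,\mathbf w,\mathbf x,\mathbf y$ as in (2), with $\nu<1$ close to $\rho(T)$. Since $n_j\ge3$, the construction in Theorem 1 yields orthonormal rank-one tensors $\mathbf x',\mathbf x''$ orthogonal to $\mathbf u$ and $\mathbf x$, and orthonormal rank-one tensors $\mathbf y',\mathbf y''$ orthogonal to $\mathbf w$. Put

$$\mathcal Y_1=\mathbf x'\otimes\mathbf y',\qquad\mathcal Y_2=\mathbf x''\otimes\mathbf y'',\qquad\mathcal Y_3=\mathbf u\otimes\mathbf w.$$

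On a nonnegative combination of these tensors, the subroutine returns $\mathcal Y_1$, $\mathcal Y_2$ or $\mathbf x\otimes\mathbf y$, according to which coefficient is strictly largest.

Choose $\beta>1$ close to $1/\nu$, with $\beta<1/\nu<\beta^2+1$. For small $t>0$ let

$$\mathcal B=\mathcal Y_1+t(\beta+\beta^{-1})\mathcal Y_2+\frac{t}{\beta\nu}\mathcal Y_3 .$$

The first step gives $\mathcal X^{(1)}=\mathcal Y_1$. The second selects $\mathcal Y_2$ with stepsize $t$, so $\mathcal X^{(2)}=(1-t)\mathcal Y_1+t\beta\mathcal Y_2$. The residual is then

$$\mathcal R=t\,\mathcal Y_1+\frac t\beta\mathcal Y_2+\frac t{\beta\nu}\mathcal Y_3 .$$

The subroutine now returns $\mathbf x\otimes\mathbf y$, with value $t/\beta$. Since $\langle\mathcal R,\mathcal X^{(2)}\rangle=t$, we get $\langle\mathcal R,\mathcal D\rangle=0$, and all later stepsizes vanish. Finally, $\beta_0=\|\mathcal B\|_*\to1$ as $t\to0$. ■

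Part (ii) is a failure of convergence. The residual at which the iteration stalls is small.

## IV. The Subroutine with a Few Power Iterations

In this section the tree is balanced, $N=2^d\ge4$, and all modes have size $n$. Fix an integer $q\ge1$.

> **Subroutine 2**
>
> Run Subroutine 1 with the following change in every call of order at least four. In Step 2), obtain $\mathbf u$ from a fresh standard Gaussian vector $\mathbf g$ by $q$ alternating products with $A$ and $A^\top$, the last one with $A$.

Thus $\mathbf u=A\mathbf g$ for $q=1$ and $\mathbf u=AA^\top\mathbf g$ for $q=2$. In general $\mathbf u$ is centered Gaussian with covariance $(AA^\top)^q$, and it need not be normalized. Calls of order two remain exact. For fixed $N$, the cost is $O(qn^N)$ operations plus $N/2$ singular vector computations of size $n\times n$.

*Theorem 4:* Fix $d\ge2$, $q\ge1$ and $\delta\in(0,1)$. Put $\theta=1/q$ and

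$$\gamma=(1-\theta)\frac{Nd}4+\theta\,\frac{N-1}2-\frac{(1-\theta)N+\theta^d}{4-2\theta}.\tag{4}$$

There are $c,C>0$, depending only on $d,q,\delta$, such that Subroutine 2 satisfies the following for all $n$.

(i) For every $\mathcal A\ne0$, we have $v\ge c\,n^{-\gamma}\|\mathcal A\|_2$ with probability at least $1-\delta$.

(ii) For some $\mathcal A\ne0$, we have $v\le C\,n^{-\gamma}\|\mathcal A\|_2$ with probability at least $1-\delta$.

Moreover, $\gamma=(N-2)/2$ for $q=1$, and $\gamma\to N(d-1)/4$ as $q\to\infty$. For $N\ge8$, $\gamma$ is strictly increasing in $q$.

**TABLE I.** The exponent $\gamma$, rounded to two decimals (smaller is better)

| $N$ | $q=1$ | $q=2$ | $q=4$ | Exact singular vectors |
|---|---|---|---|---|
| 4 | 1 | 1 | 1 | 1 |
| 8 | 3 | 3.38 | 3.66 | 4 |
| 16 | 7 | 9.06 | 10.45 | 12 |
| 32 | 15 | 22.41 | 27.02 | 32 |

The proof uses the sequences defined by $a_2=\Delta_2=1/2$ and

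$$a_{2h}=2a_h+\frac{(1-\theta)h+\theta}2,\qquad\Delta_{2h}=\frac{(1-\theta)h}2+\theta\Delta_h.\tag{5}$$

By induction, $a_N$ is the sum of the first two terms of (4), and $\Delta_N$ is the subtracted fraction. Hence $\gamma_h:=a_h-\Delta_h$ satisfies $\gamma_N=\gamma$, $\gamma_2=0$, and

$$\gamma_{2h}=(2-\theta)a_h+\theta(\gamma_h+1/2).\tag{6}$$

Differentiating in $\theta$ gives $\gamma_{2h}'=(2-\theta)a_h'+\theta\gamma_h'+1/2-\Delta_h$. Here $\Delta_h\ge1/2$, and $a_h'=(h-1)/2-(h\log_2h)/4$ is zero for $h=2$ and negative for $h\ge4$. The monotonicity follows by induction.

It remains to prove (i) and (ii). Below, $\lesssim$ and $\gtrsim$ hide constants depending only on $d,q,\delta$.

### A. Proof of the Guarantee

The rounded vector $\mathbf x$ depends on $\mathbf g$, so we need an estimate that is uniform over rank-one tensors. The next lemma is a standard chaining argument. Related covering bounds for polynomial images appear in [13].

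*Lemma 1:* Let $K\ne0$ be a matrix with $n^h$ rows and let $\mathbf g$ be standard Gaussian. Then

$$\mathbb E\sup_{\mathbf x}\frac{|\langle\mathbf x,K\mathbf g\rangle|}{\|K^\top\mathbf x\|}\le C_h\sqrt n,$$

where $\mathbf x$ ranges over rank-one tensors of order $h$ with $K^\top\mathbf x\ne0$, and $C_h$ depends only on $h$.

*Proof:* Consider the symmetric set of unit vectors $\mathbf t=K^\top\mathbf x/\|K^\top\mathbf x\|$ and the half-spaces $\{\mathbf z:\langle\mathbf t,\mathbf z\rangle>0\}$. Membership is decided by one polynomial inequality, of degree $h+1$, in $\mathbf z$ and $hn$ real parameters. By [14, Thm. 2.2], such a class has VC dimension $V\le2hn\log_2(8e(h+1))$.

A class of VC dimension $V$ has covering numbers at most $(2/\varepsilon)^{CV}$ in $L_2$ of any probability measure, for $0<\varepsilon<1$ [10, Thm. 8.3.18]. Under the Gaussian measure, the squared $L_2$ distance between two of our half-spaces is $\angle(\mathbf t,\mathbf t')/\pi\ge\|\mathbf t-\mathbf t'\|/\pi$. The vectors $\mathbf t$ therefore have Euclidean covering numbers at most $(C/\varepsilon)^{CV}$. Dudley's entropy integral [10, Thm. 8.1.3] bounds the expected supremum by $C\sqrt V$. ■

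*Lemma 2:* Consider a call of order $2h\ge4$ with input $\mathcal A$, and let $\mathcal U$ be $\mathbf u$ folded into a tensor of order $h$. With probability at least $1-\delta/N$,

$$\|\mathbf u\|^\theta\gtrsim n^{-(1-\theta)h/2}\|\mathcal A\|_F,\qquad\|\mathcal U\|_2^\theta\gtrsim\|\mathcal A\|_2,\tag{7}$$

and every unit rank-one $\mathbf x$ satisfies

$$\|A^\top\mathbf x\|\gtrsim n^{-\theta/2}\|\mathbf u\|^{\theta-1}|\langle\mathbf x,\mathbf u\rangle|.\tag{8}$$

*Proof:* Let $P=AA^\top$ and $\tau=\operatorname{tr}P^q$. The claims depend only on the law of $\mathbf u$, so we may write $\mathbf u=P^{q/2}\mathbf g$. We use four probabilistic bounds, with constants chosen so that each fails with probability at most $\delta/(4N)$.

By (G1) and Markov's inequality, $\tau\lesssim\|\mathbf u\|^2\lesssim\tau$. The power mean inequality gives $\tau\ge n^{-h(q-1)}\|\mathcal A\|_F^{2q}$, and the first part of (7) follows.

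Let $\mathbf x^*\otimes\mathbf y^*$ attain $\|\mathcal A\|_2$. The Gaussian variable $\langle\mathbf x^*,\mathbf u\rangle$ has variance

$$\mathbf x^{*\top}P^q\mathbf x^*\ge(\mathbf x^{*\top}P\mathbf x^*)^q\ge\|\mathcal A\|_2^{2q}.$$

So (G1) gives the second part of (7).

For (8), put $\lambda=(\tau/n)^\theta$, and let $\Pi$ be the spectral projector of $P$ onto the eigenvalues at most $\lambda$. Lemma 1 with $K=\Pi P^{q/2}$ and Markov's inequality give, for all rank-one $\mathbf x$,

$$|\langle\mathbf x,\Pi\mathbf u\rangle|\lesssim\sqrt n\,\|K^\top\mathbf x\|\le\sqrt n\,\lambda^{(q-1)/2}\|A^\top\mathbf x\|=\sqrt{\tau/\lambda}\,\|A^\top\mathbf x\|.$$

This is trivial when $K^\top\mathbf x=0$. Also $\|(I-\Pi)\mathbf x\|\le\|A^\top\mathbf x\|/\sqrt\lambda$, so the Cauchy–Schwarz inequality gives the same bound for $|\langle\mathbf x,(I-\Pi)\mathbf u\rangle|$. Since $\sqrt{\tau/\lambda}=n^{\theta/2}\tau^{(1-\theta)/2}\lesssim n^{\theta/2}\|\mathbf u\|^{1-\theta}$, we obtain (8). ■

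*Proof of Theorem 4(i):* Apply Lemma 2 to each of the fewer than $N$ random calls, conditionally on the past. With probability at least $1-\delta$, its conclusions hold in all of them. On this event we show that each call of order $k$, with input $\mathcal A$ and value $v$, satisfies

$$v\gtrsim n^{-a_k}\|\mathcal A\|_F\quad\text{and}\quad v\gtrsim n^{-\gamma_k}\|\mathcal A\|_2.\tag{9}$$

This is clear for $k=2$. For $k=2h$, the second recursive call gives $v\gtrsim n^{-a_h}\|A^\top\mathbf x\|$. By (8),

$$v\gtrsim n^{-a_h-\theta/2}\|\mathbf u\|^{\theta-1}\langle\mathbf x,\mathbf u\rangle .$$

The first recursive call gives $\langle\mathbf x,\mathbf u\rangle\gtrsim n^{-a_h}\|\mathbf u\|$. With (7) and (5), this yields the first bound in (9). Taking a weighted geometric mean of the two bounds (9) for that call gives

$$\langle\mathbf x,\mathbf u\rangle\gtrsim(n^{-a_h}\|\mathbf u\|)^{1-\theta}(n^{-\gamma_h}\|\mathcal U\|_2)^\theta.$$

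With (7) and (6), this yields the second bound. ■

### B. A Matching Example

The examples of Section III rely on a single leading singular vector. Here we need a whole subspace of bad inputs at each level.

*Proof of Theorem 4(ii):* Since $v\le\|\mathcal A\|_2$, we may assume that $n$ is large. Let $m=\lfloor(n-1)/d\rfloor$.

*Step 1: a subspace of flat matrices.* There is a linear map $W:\mathbb R^m\to\mathbb R^{m\times m}$ with

$$\|W(\mathbf z)\|_F=\|\mathbf z\|,\qquad\|W(\mathbf z)\|_2\le C_0m^{-1/2}\|\mathbf z\|,\tag{10}$$

where $C_0\ge1$ is absolute. Indeed, a standard Gaussian $m\times m\times m$ tensor has spectral norm $O(\sqrt m)$ with probability at least $3/4$, by Lemma 1 with $K=I$. Its $m^2\times m$ unfolding $G$ has smallest singular value at least $m/2$ with probability tending to one [10, Thm. 4.6.1]. Fix such a $G$ and take $W=G(G^\top G)^{-1/2}$.

*Step 2: the construction.* Choose mutually orthogonal $m$-dimensional subspaces $H_2,H_4,H_8,\ldots,H_N$ of $\mathbb R^n$, and a unit vector $\mathbf e$ orthogonal to all of them. Write $H_{\le k}$ and $H_{>k}$ for the sums of the $H_j$ with $j\le k$ and $j>k$.

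We define linear maps $V_k:\mathbb R^m\to H_{\le k}^{\otimes k}$. Let $V_2\mathbf z$ be $W(\mathbf z)$, placed in $H_2^{\otimes2}$. For $h\ge2$, let $V_{2h}\mathbf z$ be the tensor with balanced unfolding

$$\varepsilon_hV_hW(\mathbf z)V_h^\top+F_{2h}(\mathbf z),\qquad\varepsilon_h=K_h\,m^{-(1-\theta)(h-1)/2}.$$

Here $F_{2h}(\mathbf z)$ is the Kronecker product $m^{-(h-1)/2}W(\mathbf z)\otimes I_{m^{h-1}}$, with rows and columns placed in $H_{2h}^{\otimes h}$. The constants $K_h\ge1$ are chosen below. By (10),

$$\|F_{2h}(\mathbf z)\|_F=\|\mathbf z\|,\qquad\|F_{2h}(\mathbf z)\|_2\le C_0m^{-h/2}\|\mathbf z\|.$$

The two summands of $V_{2h}\mathbf z$ are orthogonal. Hence

$$\|\mathbf z\|\le\|V_k\mathbf z\|\le M_k\|\mathbf z\|,\tag{11}$$

where $M_2=1$ and $M_{2h}=K_hM_h^2+1$. In particular, $M_h$ depends only on the $K_j$ with $j<h$.

Call a tensor of order $k$ *admissible* if it has the form $V_k\mathbf z+\mathcal E+s\,\mathbf e^{\otimes k}$, where $\mathbf z\ne0$, $\mathcal E\in H_{>k}^{\otimes k}$, and

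$$\|E\|_2\le\tfrac12m^{-k/4}\|\mathbf z\|,\qquad|s|\le\tfrac12m^{-\Delta_k}\|\mathbf z\|.\tag{12}$$

Here $E$ is the balanced unfolding of $\mathcal E$.

*Step 3: the iteration preserves admissibility.* Consider an admissible input of order $2h\ge4$, scaled so that $\|\mathbf z\|=1$. Its unfolding is block diagonal, with blocks

- $A_0=\varepsilon_hV_hW(\mathbf z)V_h^\top$ on $H_{\le h}^{\otimes h}$;
- $A_1=F_{2h}(\mathbf z)+E$ on $H_{>h}^{\otimes h}$, with $\|A_1\|_2\le2C_0m^{-h/2}$;
- the scalar $s$ on the span of $\mathbf e^{\otimes h}$.

Therefore $\mathbf u=V_h\mathbf z'+\mathcal E'+s'\mathbf e^{\otimes h}$. The three parts are centered Gaussian, with covariances $(A_0A_0^\top)^q$, $(A_1A_1^\top)^q$ and $s^{2q}$.

Put $\eta=m^{-(q-1)h/2}$. The matrix $A_0$ has rank at most $m$, and $\|A_0\|_F\ge\varepsilon_h$ by (10) and (11). Thus

$$\operatorname{tr}(A_0A_0^\top)^q\ge m^{1-q}\varepsilon_h^{2q}=K_h^{2q}\eta^2 .$$

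By (G1), (G2), (11) and Markov's inequality, the following hold together with probability at least $1-\delta/N$:

$$\begin{aligned}\|\mathbf z'\|&\ge c_1K_h^q\,\eta/M_h,\\ \|E'\|_2&\le C_1m^{-qh/2}m^{h/4}=C_1\eta\,m^{-h/4},\\ |s'|&\le C_1m^{-q\Delta_{2h}}=C_1\eta\,m^{-\Delta_h}.\end{aligned}$$

The second line uses that $E'$ has size $n^{h/2}\times n^{h/2}$ and that $n\le2dm$. The last equality is (5). The constants $c_1,C_1$ depend on $d,q,\delta$, but not on the $K_j$.

Choose $K_2,K_4,\ldots$ in turn so that $c_1K_h^q\ge2C_1M_h$. Then $\mathbf u$ is admissible on this event. By a union bound, with probability at least $1-\delta$, every random call with an admissible input produces an admissible $\mathbf u$. We work on that event.

*Step 4: the output stays in $H_2$.* We claim that every call with an admissible input returns factors in $H_2$. At order two, $\|W(\mathbf z)\|_2\ge m^{-1/2}\|\mathbf z\|$, and by (12) the other blocks have smaller norm. So the claim holds.

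At order $2h\ge4$, the first recursive call has an admissible input, so $\mathbf x\in H_2^{\otimes h}$. Then $A^\top\mathbf x=A_0^\top\mathbf x$ is a nonzero vector in the range of $V_h$. It is therefore admissible, and $\mathbf y\in H_2^{\otimes h}$.

*Step 5: the value.* Let $\mu_k$ be the maximum of $\|V_k^\top\mathbf x\|$ over unit rank-one $\mathbf x\in H_2^{\otimes k}$. For $h\geq 2$ and $\mathbf x,\mathbf y\in H_2^{\otimes h}$,

$$\langle V_{2h}\mathbf z,\mathbf x\otimes\mathbf y\rangle=\varepsilon_h(V_h^\top\mathbf x)^\top W(\mathbf z)(V_h^\top\mathbf y).$$

By (10), $\mu_2\le C_0m^{-1/2}$ and $\mu_{2h}\le C_0\varepsilon_hm^{-1/2}\mu_h^2$. Comparing with (5) gives $\mu_N\lesssim m^{-a_N}$.

Finally, fix a unit vector $\mathbf z$ and take the admissible input

$$\mathcal A=V_N\mathbf z+\tfrac12m^{-\Delta_N}\mathbf e^{\otimes N}.$$

It satisfies $\|\mathcal A\|_2\ge\frac12m^{-\Delta_N}$, while $v\le\mu_N$ by Step 4. Hence $v/\|\mathcal A\|_2\lesssim n^{-(a_N-\Delta_N)}=n^{-\gamma}$. ■

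## V. Conclusion

We computed the exact worst-case ratio of recursive SVD rounding along any binary tree. For the balanced tree we also found the sharp exponent for every fixed number of power iterations from a Gaussian start.

In a call of order $2h$, the leading singular vector may carry only about $n^{-h}$ of the squared Frobenius norm, and its rounding may miss all the rest. With a single Gaussian product, the corresponding loss is only a factor $O(n)$, the dimension of the set of rank-one tensors. For $N\ge8$, the cheapest version of the subroutine therefore has the best worst-case exponent.

The ratios above describe a single call. We have not determined whether such poor steps can persist throughout a long sequence of greedy rank-one updates.
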